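# Fully efficient nonparametric estimation of the patient weighted while-alive distribution by history-matched Kaplan–Meier weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In trials with recurrent events and death, the efficient influence function of a while-alive estimand involves predictions from each patient's entire history. Full efficiency has therefore been regarded as out of reach in practice. We show that it can be attained without estimating those predictions. Patients at risk are sorted by a score of their history, and each censored patient's weight is shared among $k$ neighbours by a symmetric rule. Suppose that treatment is randomized, censoring is independent, follow-up alive to the horizon has positive probability, and $\log n\ll k\ll n$. If the score is one-to-one, the resulting set of nonnegative weights is efficient for every square-integrable function of the history and over every countable Donsker class. No Markov, frailty or smoothness assumption is needed. This covers the whole patient weighted while-alive distribution and its quantiles at points of positive density. For any score, the bias is exponentially small in $k$, and Wald intervals for bounded outcomes in an arm are valid uniformly over laws with outcome variance bounded below. For bounded outcomes whose prediction has bounded variation in the score, the rate of approach to efficiency is optimal among all weightings. Under unknown history-dependent censoring with bounded hazard, a one-to-one score still gives consistency, and it gives efficiency under further variation and moment conditions.

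## 1. Introduction

When recurrent events are stopped by death, a low event count may only reflect a short life. While-alive estimands address this by relating the count to the time survived (Schmidli et al., 2023). Ragni, Martinussen and Scheike (2024) studied the patient weighted version, which is the mean of a transformation of each patient's own event rate, and derived its efficient influence function (EIF).

Their work leaves three questions open.

First, they found the efficient estimator impractical beyond the illness-death model, because it requires transition intensities given histories that no two patients share. They used a linear augmentation instead, which improves on inverse weighting but generally falls short of the bound.

Second, the event rate is skewed, so no single mean describes it well. They left its quantiles for future work.

Third, augmentation has a finite-sample cost. In their Table 1, with the heavier censoring and the larger augmentation model, the arm-specific estimates average about 0.02 below the unaugmented ones, and coverage is about 0.91.

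The first obstacle is common to all censored processes. The efficiency bound goes back to Robins and Rotnitzky (1992). Linear augmentations that approximate it were developed by Bang and Tsiatis (2000) and Cortese and Scheike (2022, 2026). Recent estimators attain it under rate conditions on estimated nuisance functions or under Markov-type assumptions (Baer et al., 2023; Mao, 2026; Mukhin et al., 2026). With a known censoring law, cross-fitting a consistent regression also suffices, by the argument that Wager et al. (2016) use for baseline covariates. That route needs a new regression for each estimand and does not return a probability distribution.

A second line of work modifies the weights. Efron (1967) described the Kaplan–Meier estimator as a redistribution of censored mass. Malani (1995) and Murray and Tsiatis (1996) refined it using discrete markers, and Hsu et al. (2006) imputed from neighbours defined by working scores. Van der Laan (1996) obtained efficiency for bivariate survival times by slowly refining a partition. For baseline covariates, efficient outcome-free weights exist under smoothness conditions (Hirano et al., 2003; Chan et al., 2016; Lin et al., 2023).

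We give a redistribution rule for arbitrary histories in continuous time. It uses a formula from survey sampling (Brewer, 1963; Durbin, 1967) to make the transfers between neighbours symmetric. Given the complete records, the weights then form a martingale, however the neighbourhoods split and merge. We know of no earlier estimator of the law of a general censored process that is a probability measure and is efficient at every law over arbitrary Donsker classes.

Section 2 defines the data and Section 3 recalls the EIF. Section 4 gives the estimator and the results for randomized trials. Section 5 treats history-dependent censoring, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. The patient weighted while-alive distribution

Fix a treatment $a$ and a horizon $t$. Let $Z$ be the complete record that a patient would produce under $a$ up to $U=T_D\wedge t$, where $T_D>0$ is the time of death. It contains baseline covariates $L$, the event process $N$, and possibly marks or longitudinal measurements. Its law $P$ is unrestricted.

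Let $G_r=G_r(Z)$ be the record up to and including time $r$. Records take values in a standard Borel space, and $G_r(Z)$ is jointly measurable. We assume that $G_0=L$ and that $G_U$ determines $Z$. We also assume that $G_r$ determines the earlier records and whether $U\le r$.

The patient's while-alive rate and its distribution function are
$$
Y=N(U)/U,\qquad F(y)=P(Y\le y).
$$
The estimand of Ragni et al. is $\psi=Pg(Y)$ for a known $g$. We estimate $Pf=\mathbb E f(Z)$ for all $f$ at once.

Let $A$ be the treatment received and $\widetilde C$ the censoring time. We regard a patient in the other arm as censored just after baseline. Thus $C=\widetilde C$ if $A=a$, and $C=0$ otherwise. The data are $n$ independent copies of
$$
O=\{U\wedge C,\ \delta=\mathbb I(U\le C),\ G_{U\wedge C}\}.
$$
Throughout, we assume that for some $\eta>0$
$$
\Pr(U=t,\ C\ge t)\ge\eta. \tag{1}
$$
We consider two mechanisms.

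**(I)** *Randomized treatment and independent censoring.* $C$ is independent of $Z$.

**(H)** *History-dependent censoring.* $\Pr(A=a\mid Z)=\pi(L)\ge\eta$. Given $Z$ and $A=a$, the time $\widetilde C$ has hazard $\lambda_C(r,G_r)\le1/\eta$ on $[0,U)$.

In both cases the mechanism is unknown to the analyst.

## 3. Efficient influence function

Let $K(r)=\Pr(C>r\mid Z)$, with $K(0-)=1$, and let $m_r=\mathbb E(f\mid G_r)$. For $f\in L_2(P)$, the EIF of $Pf$ and its variance are
$$
D_f=f-Pf+\int_{[0,U)}(f-m_r)\,d\Big\{\frac{\mathbb I(C>r)}{K(r)}\Big\}, \tag{2}
$$
$$
\sigma^2(f)=\operatorname{Var}f+\mathbb E\int_{[0,U)}(f-m_r)^2\,d\Big\{\frac1{K(r)}\Big\}. \tag{3}
$$
See Robins and Rotnitzky (1992) and van der Laan and Robins (2003). For $f=g(Y)$, formula (2) is the EIF of Ragni et al. The atom at $r=0$ supplies their treatment term.

A *score* is a real, jointly measurable function $S_r=S(r,G_r)$, chosen in advance. We write $D_f^S$ and $\sigma_S^2(f)$ for (2) and (3) with $m_r$ replaced by
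$$
m_r^S=\mathbb E(f\mid S_r,\ U>r).
$$
Under (I), a constant score gives the asymptotic variance $\sigma_0^2(f)$ of the complete-case mean in arm $a$ with Kaplan–Meier censoring weights. Every score satisfies $\sigma^2\le\sigma_S^2\le\sigma_0^2$.

We call a score *separating* if each $S(r,\cdot)$ is one-to-one on histories with $U>r$. In that case $D_f^S=D_f$. Separating scores always exist, because a standard Borel space embeds measurably in the line.

For recurrent events with covariates in $\mathbb R^p$, an explicit choice is
$$
S_r=N(r)+x_r. \tag{4}
$$
To form $x_r\in[0,1/2]$, map the covariates and past event times one-to-one into $[0,1)$, interleave their binary digits, and read the result in base three.

## 4. Estimation and inference when treatment is randomized

### 4.1 History-matched weights

Choose a score and a window size $k$. Give every patient the weight $w_j=1$ and an independent uniform label, which breaks ties in the score. Process the censored patients in increasing order of $C_i$, with ties in random order.

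When patient $i$ is processed, at time $r=C_i$, let $R$ be the set of unprocessed patients with $U_j>r$. It includes $i$. This set and its members' histories at $r$ are observed.

1. Sort $R$ by $S_r$ and close the list into a circle. A *window* is a run of $k$ consecutive patients. Draw $B$ uniformly from the $k$ windows containing $i$. If $|R|\le k$, take $B=R$.

2. Put $p_j=w_j/\sum_{l\in B}w_l$. If all $p_j<1/2$, give each $j\in B\setminus\{i\}$ the amount
$$
v_{ij}=w_i\,p_j\,\frac{(1-2p_i)^{-1}+(1-2p_j)^{-1}}{1+\sum_{l\in B}p_l/(1-2p_l)}. \tag{5}
$$
Otherwise, divide $w_i$ equally among the other members of $B$, if there are any.

3. Set $w_i=0$.

Let $W_j$ be the final weights, and define
$$
\widehat Pf=\frac1n\sum_{j=1}^nW_jf(Z_j).
$$
The weights are nonnegative, vanish on censored patients and do not depend on $f$. They sum to $n$ whenever some patient is followed alive to $t$. For $k=n$ the procedure is Efron's.

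Formula (5) is Durbin's rule for drawing two units with unequal probabilities. Since
$$
\sum_{j\ne i}p_j\Big(\frac1{1-2p_i}+\frac1{1-2p_j}\Big)=1+\sum_{l\in B}\frac{p_l}{1-2p_l},
$$
it satisfies
$$
v_{ij}=v_{ji},\qquad \sum_{j\in B\setminus\{i\}}v_{ij}=w_i. \tag{6}
$$
So if every member of a window is equally likely to be censored, each member's expected gain equals his or her expected loss. Equal sharing lacks this property once the weights differ.

To estimate the variance, we sum over the windows drawn in step 1:
$$
\widehat\sigma^2(f)=\widehat P(f-\widehat Pf)^2+\frac1{2nk^2}\sum_{B}\sum_{j,l\in B}W_jW_l\{f(Z_j)-f(Z_l)\}^2. \tag{7}
$$
All limit statements about $\widehat P$ assume
$$
k/\log n\to\infty,\qquad k/n\to0. \tag{8}
$$

### 4.2 Efficiency at every law

**Theorem 4.1.** *Assume (1), (I) and (8), and let the score be separating.*

*(a) For every $f\in L_2(P)$,*
$$
n\,\mathbb E\big(\widehat Pf-Pf-\mathbb P_nD_f\big)^2\to0,
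$$
*and $\widehat\sigma^2(f)\to\sigma^2(f)$ in probability. In particular, $\widehat Pf$ is semiparametrically efficient.*

*(b) For every countable $P$-Donsker class $\mathcal F$, the process $n^{1/2}(\widehat P-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process with the efficient covariance $\mathbb E(D_fD_{f'})$.*

*For an arbitrary score, the same limits hold with $D^S_f$ and $\sigma_S^2$ in place of $D_f$ and $\sigma^2$.*

*Remarks*

(i) The condition in (b) is the one already needed without censoring. Countability only avoids questions of measurability.

(ii) A score that is not separating is still efficient for $f$ if $m_r$ depends on the history only through it. Consider a joint frailty model without covariates, with Poisson events whose rate is proportional to the frailty and a death hazard depending only on time and frailty. Among survivors, the frailty depends on the past only through $N(r)$. Hence $S_r=N(r)$ is efficient for every square-integrable $g(Y)$, whatever the frailty law.

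### 4.3 Guarantees that are uniform in the law

Theorem 4.1 concerns a fixed law. The next result shows that a poorly chosen score cannot do much harm at any law.

**Theorem 4.2.** *Assume (1) and (I), and let the score be arbitrary. There are constants $c_1,c_2>0$, depending only on $\eta$, such that (a)–(c) hold whenever $c_1\log n\le k\le\eta n/4$.*

*(a) For every integrable $f$,*
$$
|\mathbb E\widehat Pf-Pf|\le c_1e^{-c_2k}P|f|.
$$

*(b) If $|f|\le1$, then*
$$
n\,\mathbb E(\widehat Pf-Pf)^2\le\sigma_0^2(f)+c_1k^{-1/2}.
$$

*(c) Suppose $|f|\le1$ and that, for each $r<t$ in the support of $C$, $m_r^S$ is a function of $S_r$ with total variation at most $V$. Then*
$$
n\,\mathbb E\big(\widehat Pf-Pf-\mathbb P_nD_f^S\big)^2\le c_1\Big(\frac1k+\frac{V^2k}{n}\Big).
$$

*(d) Assume (8). Let the laws of $Z$ and $C$, the score and $f$ all vary with $n$, with $\eta$ fixed. If $f^2$ is uniformly integrable along the sequence and $\liminf\operatorname{Var}f>0$, then*
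$$
n^{1/2}(\widehat Pf-Pf)/\widehat\sigma(f)\rightsquigarrow N(0,1).
$$

With $k\asymp n^{1/2}$, the bound in (c) is of order $n^{-1/2}$. No weighting improves on this order, even in the following simple design. Let $L$ be uniform on $(0,1)$, $S_0=L$ and $\Pr(A=a)=1/2$. There are no deaths and no losses to follow-up. Each patient has one event with probability $1/2$, independently of $L$.

**Theorem 4.3.** *In this design, let $\mathcal F_0$ consist of the functions $|f|\le1$ for which $\mathbb E(f\mid L)$ has total variation at most 2. For all large $n$, any real weights $W_j'$ that may depend on the data but not on $f$ satisfy*
$$
\sup_{f\in\mathcal F_0}n\,\mathbb E\Big\{\frac1n\sum_jW_j'f(Z_j)-Pf-\mathbb P_nD_f\Big\}^2\ge\frac1{13\,n^{1/2}}.
$$

### 4.4 While-alive means, quantiles and contrasts

Let $\widehat F(y)=\widehat P\,\mathbb I(Y\le y)$. Run the procedure once for each arm, and use superscripts for the arms. Put $\widehat\psi^a=\widehat P^ag(Y)$.

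For the contrast, form the $n$ windows of all patients sorted by $S_0$. With a bar denoting a window average, set
$$
\widehat\kappa=\frac1n\sum_B\overline{W^1g(Y)}_B\ \overline{W^0g(Y)}_B-\widehat\psi^1\widehat\psi^0 .
$$

**Corollary 4.4.** *Suppose (1), (I) and (8) hold in each arm, with a separating score.*

*(a) The process $n^{1/2}(\widehat F-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to the efficient Gaussian limit.*

*(b) Let $q$ and $\widehat q$ be the $p$-quantiles of $F$ and $\widehat F$, where $0<p<1$. If $F$ has a positive derivative at $q$, then $\widehat q$ is efficient, with influence function $-D_{\mathbb I(Y\le q)}/F'(q)$. If $F(q-)<p<F(q)$, then $\Pr(\widehat q=q)\to1$.*

*(c) If $g(Y)$ is square-integrable in both arms, then $\widehat\psi^1-\widehat\psi^0$ is efficient. Its asymptotic variance is consistently estimated by $(\widehat\sigma^1)^2+(\widehat\sigma^0)^2-2\widehat\kappa$.*

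*Remarks*

(i) Both cases in (b) arise, since the survivors place atoms at $0,1/t,2/t,\dots$.

(ii) Early deaths can make $\mathbb EY^2$ infinite, and then the bound (3) is itself infinite for the identity $g$. Parts (a) and (b) need no moment of $Y$.

## 5. History-dependent censoring

The same weights can be used, unchanged, when censoring depends on the observed past.

**Theorem 5.1.** *Assume (1), (H) and (8), and let the score be separating.*

*(a) For every integrable $f$, $\widehat Pf\to Pf$ in probability.*

*(b) Suppose also that $\pi(L)$ and $\lambda_C(r,G_r)$ are functions of $S_0$ and $S_r$ with total variation bounded uniformly in $r$. Let $\mathcal F$ be a countable $P$-Donsker class whose envelope has a finite moment of order $p>2$, and let $k=O(n^{1/2-1/p})$. Then every $f\in\mathcal F$ satisfies*
$$
\widehat Pf-Pf=\mathbb P_nD_f+o_P(n^{-1/2}),\qquad \widehat\sigma^2(f)=\sigma^2(f)+o_P(1),
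$$
*and the conclusion of Theorem 4.1(b) holds.*

For example, take a randomized trial with the score (4). Part (b) applies if the dropout hazard is any bounded function of time and the number of previous events that is monotone in the latter. The event process remains unrestricted.

## 6. Discussion

The uniqueness of each patient's history does not force a choice between modelling the transition intensities and giving up efficiency. Sorting and symmetric redistribution give a single weighted sample, from which every square-integrable summary of the history can be estimated efficiently.

The results have limits. The approach to the bound in Theorem 4.1 can be slow when the prediction varies irregularly along the score. In practice, the leading digits of the score should therefore carry the strongest prognostic information. The score must be fixed in advance or learned from independent data. The constants in Theorem 4.2 have not been optimized, and we report no simulations, so performance at the sample sizes of actual trials remains to be assessed.

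## Appendix A. The weight process

Throughout, either (I) holds and the score is arbitrary, or (H) holds and the score is separating. We take $c_1\log n\le k\le\eta n/4$ with $c_1$ large. The constants $c,c'$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on $\eta$ under (I), and on $\eta$ and $t$ under (H). We write $f_j=f(Z_j)$.

### A.1 A clock without ties

We represent each censoring time before $t$ as $C=r(\xi)$, where $\xi<b$ and $r$ is nondecreasing.

Under (I), let $\xi$ be standard exponential and independent of $Z$, and put
$$
r(s)=\inf\{r\ge0:K(r)\le e^{-s}\},\qquad b=-\log\Pr(C\ge t)\le\log(1/\eta).
$$
The hazard of $\xi$ is $\lambda\equiv1$.

Under (H), put $r(s)=(\eta s-1)^+$ and $b=(1+t)/\eta$. Let $\xi$ be uniform on $(0,1/\eta)$ if $A\ne a$, and $\xi=(1+\widetilde C)/\eta$ otherwise. Given $Z$, its hazard is
$$
\lambda(s)=\frac{\eta(1-\pi)}{1-\eta s(1-\pi)}\quad(s<1/\eta),\qquad \lambda(s)=\eta\lambda_C\{r(s),G_{r(s)}\}\quad(s>1/\eta).
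$$

In both cases $\lambda\le1$. Let $u=\sup\{s<b:r(s)<U\}$. Almost surely, patient $j$ is censored exactly when $\xi_j<u_j$. Processing the censored patients in the order of the $\xi_j$ reproduces the random order of Section 4.1.

Define
$$
\omega_j(s)=\exp\int_0^s\lambda_j,\qquad M_j(s)=\mathbb I(\xi_j\le s)-\int_0^{s\wedge\xi_j}\lambda_j .
$$
Let $m_j(s)$ be patient $j$'s value of $m^S_{r(s)}$, in a jointly measurable version, and let $e_j(s)=f_j-m_j(s)$.

The integrator in (2) is the image under $r(\cdot)$ of $d\{\omega(s)\mathbb I(\xi>s)\}=-\omega\,dM$. The integrator in (3) is the image of $\lambda\omega\,ds$. Hence
$$
n\mathbb P_nD_f^S=\sum_j(f_j-Pf)-\sum_j\int_0^{u_j}\omega_je_j\,dM_j,\qquad
\sigma_S^2(f)=\operatorname{Var}f+\mathbb E\int_0^{u_1}\lambda_1\omega_1e_1^2\,ds. \tag{A1}
$$

### A.2 Martingale and drift

Let $\mathcal Z$ be generated by all complete records and labels. We use the filtration generated by $\mathcal Z$ and the transfers made so far.

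The risk set is $R_s=\{j:\xi_j\ge s,\ u_j>s\}$. Let $\mathcal B_s$ be the list of its $|R_s|$ windows, indexed by their first member. If $|R_s|\le k$, these are all copies of $R_s$. While $|R_s|\ge k$, the transfer $(i,B)$, with $i\in B\in\mathcal B_s$, has intensity $\lambda_i/k$.

Let $\tau$ be the first time that a weight exceeds $2e^b$ or fewer than $k$ patients remain at risk. Set $\tau=b$ if neither happens before $b$, and put $\Omega=\{\tau=b\}$. On $\Omega$ we have $W=w(\tau)$.

At each transfer up to and including $\tau$, the incoming weights of patients at risk lie in $[1,2e^b]$. So $p_j\asymp1/k$, rule (5) is the one used, and
$$
v_{ij}=w_ip_j\{1+O(1/k)\}\asymp1/k,\qquad \max_jw_j(\tau)\lesssim1. \tag{A2}
$$
We set $v_{ii}=0$.

For a predictable function $h=h_{iB}(s)$, define
$$
I(h)=\sum_{\text{transfers up to }\tau}h_{iB}-\int_0^\tau\frac1k\sum_{B\in\mathcal B_s}\sum_{i\in B}\lambda_ih_{iB}\,ds,
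$$
$$
J(h)=\int_0^\tau\frac1{nk}\sum_{B\in\mathcal B_s}\sum_{i\in B}\lambda_ih_{iB}^2\,ds,\qquad \|h\|_*^2=\mathbb EJ(h).
$$
Then $I(h)$ is the terminal value of a martingale with predictable variation $nJ(h)$. In particular, $\mathbb E\{I(h)\mid\mathcal Z\}=0$ and $\mathbb EI(h)^2=n\|h\|_*^2$.

Let $x\in\mathbb R^n$ be $\mathcal Z$-measurable. A transfer changes $\sum_jw_jx_j$ by
$$
(\Delta x)_{iB}=\sum_{j\in B}v_{ij}(x_j-x_i).
$$
By the symmetry in (6),
$$
\sum_j\{w_j(\tau)-1\}x_j=I(\Delta x)+\sum_j\beta_jx_j, \tag{A3}
$$
where
$$
\beta_j=\int_0^\tau d_j\,ds,\qquad d_j=\frac1k\sum_{B\ni j}\sum_{i\in B}v_{ij}(\lambda_i-\lambda_j).
$$
Under (I), $\beta=0$.

### A.3 Variation within windows

Let $\operatorname{var}_B(x)$ and $\operatorname{osc}_B(x)$ be the empirical variance and the range of $x$ on $B$. Put
$$
Q_s(x)=\frac1n\sum_{B\in\mathcal B_s}\operatorname{var}_B(x).
$$
Then $Q_s^{1/2}$ is a seminorm that vanishes on constants, and
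$$
Q_s(x)\le\frac1n\sum_{j\in R_s}x_j^2. \tag{A4}
$$

**Lemma A.1.** *Fix $s$, and let $x_j=\phi(S_{j,r(s)})$. If $\phi$ has total variation at most $V$, then*
$$
\sum_B\operatorname{osc}_B(x)\le2kV,\qquad Q_s(x)\le2kV^2/n.
$$
*If $\phi$ is any bounded measurable function, the law is fixed and $k/n\to0$, then $\mathbb EQ_s(x)\to0$.*

*Proof.* The absolute increments of $x$ around the circle sum to at most $2V$, and each lies in at most $k$ windows. This gives the first bound. The second follows from $\operatorname{var}_B\le V\operatorname{osc}_B$.

For the last claim we use a density argument, as in Stone (1977). Step functions are dense in $L_2$ of the law of the score. Approximate $\phi$ by one, apply the second bound to it, and apply (A4) to the difference. ∎

Define
$$
\varepsilon^2=\frac1k+\int_0^b\mathbb E\big[Q_s\{\lambda(s)\}+Q_s\{\omega(s)\}\big]\,ds.
$$
Under (I), $\varepsilon^2=1/k$. Under (H), $\lambda_j(s)$ and $\omega_j(s)$ are bounded functions of the history and hence of the separating score. So $\varepsilon\to0$ under (8), by Lemma A.1 and dominated convergence.

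For $s\le\tau$, (A2) and Jensen's inequality give
$$
\frac1n\sum_jd_j^2\lesssim Q_s(\lambda),\qquad \sum_j|d_j|\lesssim\sum_B\operatorname{osc}_B(\lambda). \tag{A5}
$$

### A.4 Stability of the weights

**Lemma A.2.**

*(a) For each $i$, $\Pr(\Omega^c\mid Z_i)\le(n+1)e^{-ck}$.*

*(b) Let $\vartheta_j=\sup\{|w_j(s-)-\omega_j(s)|:s\le\tau\wedge u_j\wedge\xi_j\}$. Then $n^{-1}\sum_j\mathbb E\vartheta_j^2\lesssim\varepsilon^2$.*

*(c) For $\mathcal Z$-measurable $x$, we have $nJ(\Delta x)\lesssim|x|^2$ and $\mathbb E\{e^{I(\Delta x)}\mid\mathcal Z\}\le e^{c'|x|^2}$, where $|x|$ is the Euclidean norm.*

*Proof.* (a) Let $\Gamma_j(s)$ be the total amount received by $j$ up to $s\wedge\tau$, so that $w_j\le1+\Gamma_j$. While $j$ is at risk, its compensator has density
$$
\frac1k\sum_{B\ni j}\sum_{i\in B}\lambda_iv_{ij}=\lambda_jw_j+d_j .
$$
By (6) and $\lambda_i\le1$, this density is at most $w_j$.

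Let $X_j$ be the compensated process. By (A2), both its jumps and its predictable variation are $O(1/k)$. Gronwall's inequality gives $1+\Gamma_j\le e^b(1+\sup X_j)$. So $w_j$ can exceed $2e^b$ by time $\tau$ only if $\sup X_j>1$.

For a martingale with jumps at most $\alpha$ in size and predictable variation at most $\nu$, Freedman's inequality (van de Geer, 1995) bounds the probability of exceeding 1 by $\exp\{-1/(2\alpha+2\nu)\}$. Thus $\Pr(\sup X_j>1\mid\mathcal Z)\le e^{-ck}$.

Patients with $U=t$ and $C\ge t$ are at risk throughout. Their number, excluding patient $i$, is binomial with mean at least $2k$. It falls below $k$ with probability at most $e^{-k/4}$. A union bound proves (a).

(b) Before $\tau\wedge u_j\wedge\xi_j$,
$$
w_j(s)-\omega_j(s)=X_j(s)+\int_0^s\{\lambda_j(w_j-\omega_j)+d_j\}.
$$
Hence $\vartheta_j\le e^b(\sup|X_j|+\int_0^\tau|d_j|)$. Apply Doob's inequality and (A5).

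(c) By Cauchy–Schwarz and (6),
$$
(\Delta x)_{iB}^2\lesssim x_i^2+\sum_jv_{ij}x_j^2 .
$$
Each patient gives at most once and receives a bounded total. So the squared jumps up to $\tau$ sum to $O(|x|^2)$. Each patient at risk lies in $k$ windows, so the same inequality and (6) give $nJ(\Delta x)\lesssim|x|^2$.

Let $X$ be the martingale with terminal value $I(\Delta x)$. For all real $y$, $e^{y-y^2/2}\le1+y+y^2/2$. It follows that $\exp(X-[X]/2-\langle X\rangle/2)$ has nonpositive drift and is a supermartingale, as in Bercu and Touati (2008). Both variations are $O(|x|^2)$, which proves (c). ∎

### A.5 The size of a transfer

Put $h^f_{iB}=\omega_i(\bar f_B-f_i)$ and $(\omega e)_{iB}=\omega_ie_i$.

**Lemma A.3.** *If $|f|\le1$, then*
$$
\|\Delta f-h^f\|_*\lesssim\varepsilon,\qquad \|h^f+\omega e\|_*^2\lesssim\frac1k+\int_0^b\mathbb EQ_s\{m(s)\}\,ds .
$$

*Proof.* By (A2),
$$
(\Delta f)_{iB}=w_i\sum_{j\in B}p_j(f_j-f_i)+O(1/k).
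$$
Since $\bar w_B\ge1$, we have $\sum_{j\in B}|p_j-1/k|\le\operatorname{var}_B(w)^{1/2}$. Therefore
$$
|(\Delta f)_{iB}-h^f_{iB}|\lesssim1/k+\vartheta_i+\operatorname{var}_B(w)^{1/2}.
$$
By (A4), $Q_s(w)\le2Q_s(\omega)+2n^{-1}\sum_j\vartheta_j^2$. Lemma A.2(b) now gives the first bound.

For the second, write
$$
h^f_{iB}+\omega_ie_i=\omega_i\{\bar e_B+(\bar m_B-m_i)\}.
$$
In $\|\cdot\|_*^2$, enlarge the range $s<\tau$ to all $s$ with $|R_s|\ge k$. The term $\bar m_B-m_i$ contributes at most a constant times $\int\mathbb EQ_s(m)\,ds$.

For the term $\bar e_B$, fix $s$ and condition on $R_s$ and on its members' scores and labels. This determines the windows. For almost every $s$, the $e_j(s)$ with $j\in R_s$ are then independent, bounded and centred. Under (I), they are centred because $\xi_j$ is independent of $Z_j$. Under (H), they are centred because $\Pr(\xi_j\ge s\mid Z_j)=1/\omega_j(s)$ is a function of the score. Hence each $\bar e_B^2$ has conditional mean at most $4/k$. ∎

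**Lemma A.4.** *Let $\widehat\nu(f)$ be the second term of (7). On $\Omega$, $\widehat\sigma$ is a seminorm and $\widehat\sigma^2(f)\lesssim n^{-1}\sum_jf_j^2$. If $|f|\le1$, then*
$$
\mathbb E\big\{|\widehat\nu(f)-J(h^f)|\,\mathbb I_\Omega\big\}\lesssim\varepsilon .
$$

*Proof.* Write $\widehat\nu(f)=n^{-1}\sum_{\text{transfers}}T_B(W)$, where
$$
T_B(x)=\bar x_B\,\overline{xf^2}_B-\big(\overline{xf}_B\big)^2 .
$$
On $\Omega$, a patient gains an amount of order $1/k$ from every drawn window containing him or her, except at most one. So each patient lies in $O(k)$ drawn windows. Since $\widehat\sigma^2$ is a nonnegative quadratic form and $T_B(W)\lesssim\overline{f^2}_B$, the first claim follows.

Now let $|f|\le1$. We make four replacements in the sum over the transfers up to $\tau$.

First, replace $W_j$ by $\zeta_j=\omega_j(u_j)\mathbb I(\xi_j>u_j)$. On $\Omega$ we have $|W_j-\zeta_j|\le\vartheta_j$, so
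$$
|T_B(W)-T_B(\zeta)|\lesssim k^{-1}\sum_{j\in B}\vartheta_j .
$$
The total cost is $O(n^{-1}\sum_j\vartheta_j)$, which has mean $O(\varepsilon)$.

Second, condition on the past up to and including a transfer $(i,B)$ at time $s$. The $\zeta_j$ with $j\in B\setminus\{i\}$ are then independent and bounded, with means $\omega_j(s)$. There are at most $n$ transfers, so replacing $T_B(\zeta)$ by $T_B\{\omega(s)\}$ costs $O(k^{-1/2})$ in mean.

Third, the summands are now predictable and bounded. Replace the normalized sum by its compensator
$$
\int_0^\tau n^{-1}\sum_B\bar\lambda_BT_B(\omega)\,ds .
$$
This costs $O(n^{-1/2})$ in mean.

Fourth, both $\bar\lambda_BT_B(\omega)$ and $k^{-1}\sum_{i\in B}\lambda_i(h^f_{iB})^2$ differ from $\bar\lambda_B\bar\omega_B^2\operatorname{var}_B(f)$ by
$$
O\{\operatorname{var}_B(\lambda)^{1/2}+\operatorname{var}_B(\omega)^{1/2}\}.
$$
By Cauchy–Schwarz, passing to $J(h^f)$ costs $O(\varepsilon)$ in mean. ∎

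## Appendix B. Proofs of the main results

### B.1 The expansion

By (A1) and (A3),
$$
n^{1/2}\big(\widehat Pf-Pf-\mathbb P_nD^S_f\big)=n^{-1/2}I(\Delta f+\omega e)+n^{-1/2}\sum_j\beta_jf_j+\rho, \tag{B1}
$$
where
$$
n^{1/2}\rho=\sum_j\{W_j-w_j(\tau)\}f_j+\sum_j\int_{\tau\wedge u_j}^{u_j}\omega_je_j\,dM_j .
$$
The first sum is at most $2n\max_j|f_j|\,\mathbb I_{\Omega^c}$ in absolute value. The second has second moment at most a constant times $\sum_j\mathbb E(\mathbb I_{\Omega^c}\int_0^{u_j}e_j^2\,ds)$. By Lemma A.2(a) and $k\ge c_1\log n$,
$$
\mathbb E\rho^2\lesssim n^3e^{-ck}Pf^2\lesssim Pf^2/k. \tag{B2}
$$

Now fix the law and assume (8). For bounded $f$, Lemmas A.1 and A.3 and dominated convergence give
$$
\|\Delta f+\omega e\|_*\to0. \tag{B3}
$$
The map $f\mapsto\Delta f+\omega e$ is linear. By Lemma A.2(c) and the contraction property of conditional expectation, $\|\Delta f+\omega e\|_*^2\lesssim Pf^2$ uniformly in $n$. Bounded functions are dense in $L_2(P)$, so (B3) holds for every $f\in L_2(P)$.

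### B.2 Proof of Theorems 4.1 and 5.1

*Consistency.* By (A5), $n^{-1}\sum_j\mathbb E|\beta_j|\lesssim\varepsilon\to0$. With (A3) and Lemma A.2, this gives $\widehat Pf\to Pf$ in probability for bounded $f$. The weights are bounded on $\Omega$, so truncation extends the result to integrable $f$. This proves Theorem 5.1(a).

*Asymptotic linearity.* Under (I) we have $\beta=0$, and (B1)–(B3) give the expansion in Theorem 4.1(a).

Under the conditions of Theorem 5.1(b), $\lambda(s)$ has total variation in the score bounded by a constant $V$, uniformly in $s$. For $s<1/\eta$, this holds because $\lambda(s)$ is a Lipschitz function of $\pi\in[\eta,1]$. By (A5) and Lemma A.1, $\sum_j|\beta_j|\lesssim kV$.

The envelope $f^*$ satisfies $\max_jf^*(Z_j)=o_P(n^{1/p})$. Therefore
$$
\sup_{f\in\mathcal F}n^{-1/2}\Big|\sum_j\beta_jf_j\Big|=o_P(kn^{1/p-1/2})=o_P(1), \tag{B4}
$$
and the expansion follows from (B1)–(B3) again.

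In both cases, asymptotic linearity with the EIF implies regularity and efficiency (van der Vaart, 1998, Lemma 25.23).

*Variance estimation.* Let $f$ be bounded. By consistency, the first term of (7) tends to $\operatorname{Var}f$. For any $h$ and $h'$,
$$
\mathbb E|J(h)-J(h')|\le\|h-h'\|_*\,\|h+h'\|_*. \tag{B5}
$$
Lemmas A.3 and A.4 therefore give $\widehat\nu(f)=J(\omega e)+o_P(1)$. On $\Omega$,
$$
J(\omega e)=\frac1n\sum_j\int_0^{u_j\wedge\xi_j}\lambda_j\omega_j^2e_j^2\,ds .
$$
By the law of large numbers and (A1), this tends to $\sigma_S^2(f)-\operatorname{Var}f$. Truncation extends the result to $L_2(P)$, using the seminorm bound of Lemma A.4 and $\sigma_S^2(f)\lesssim Pf^2$.

*Weak convergence.* The finite-dimensional distributions converge by the expansion. A Donsker class is totally bounded in the standard deviation semimetric, so only asymptotic equicontinuity remains.

By (A3), on $\Omega$ the process $n^{1/2}(\widehat P-P)$ is the sum of three terms: the complete-data empirical process, the drift, and $n^{-1/2}I(\Delta f)$. The first is asymptotically equicontinuous by assumption. The second is zero under (I) and uniformly negligible under (H) by (B4).

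For the third we use two published results. Let $\gamma=(\gamma_j)$ be independent standard normal variables, independent of the data, and put
$$
\mathcal F_\alpha=\{f-f':f,f'\in\mathcal F,\ \operatorname{Var}(f-f')<\alpha^2\}.
$$

- *Talagrand's comparison inequality* (Talagrand, 1987; Vershynin, 2018, Section 8.6). If a random vector $X$ satisfies $\mathbb Ee^{\langle X,x\rangle}\le e^{c'|x|^2}$ for all $x$, then $\mathbb E\sup_{x\in T}\langle X,x\rangle\lesssim\mathbb E\sup_{x\in T}\langle\gamma,x\rangle$ for every countable $T\subset\mathbb R^n$. The constant depends only on $c'$.

- *The multiplier theorem* (van der Vaart and Wellner, 1996, Lemma 2.9.1, Theorem 2.9.2 and its proof). For a Donsker class,
$$
\lim_{\alpha\downarrow0}\limsup_n\ \mathbb E\sup_{f\in\mathcal F_\alpha}n^{-1/2}\Big|\sum_j\gamma_j(f_j-Pf)\Big|=0 .
$$

The map $x\mapsto I(\Delta x)$ is linear and vanishes on constants. By Lemma A.2(c), the first result applies conditionally on $\mathcal Z$ to the symmetric set $T=\{(f_j-Pf)_{j\le n}:f\in\mathcal F_\alpha\}$. Taking expectations and applying the second result gives
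$$
\lim_{\alpha\downarrow0}\limsup_n\ \mathbb E\sup_{f\in\mathcal F_\alpha}n^{-1/2}|I(\Delta f)|=0 .
$$
This is the required equicontinuity. ∎

### B.3 Proof of Theorem 4.2

(a) By (A3), $n^{-1}\sum_jw_j(\tau)f_j$ has mean $Pf$. It differs from $\widehat Pf$ by at most $2\,\mathbb I_{\Omega^c}\sum_j|f_j|$. By Lemma A.2(a), the bias is at most $2n(n+1)e^{-ck}P|f|$. The condition $k\ge c_1\log n$ absorbs the polynomial factor.

(b) On $\Omega$,
$$
n^{1/2}(\widehat Pf-Pf)=n^{-1/2}\sum_j(f_j-Pf)+n^{-1/2}I(\Delta f). \tag{B6}
$$
The two terms on the right are uncorrelated, so
$$
n\,\mathbb E(\widehat Pf-Pf)^2\le\operatorname{Var}f+\|\Delta f\|_*^2+4n\Pr(\Omega^c).
$$
By Lemma A.3, $\|\Delta f\|_*^2\le\|h^f\|_*^2+O(k^{-1/2})$. Let $\mu_s=\mathbb E(f\mid u>s)$, and apply (A4) to $f-\mu_s$. This gives
$$
\|h^f\|_*^2\le\int_0^be^{2s}\,\mathbb EQ_s(f)\,ds\le\int_0^be^{s}\,\mathbb E\{\mathbb I(u>s)(f-\mu_s)^2\}\,ds=\sigma_0^2(f)-\operatorname{Var}f .
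$$

(c) Combine (B1), (B2), Lemma A.3 and the bound $Q_s(m)\le2kV^2/n$ from Lemma A.1.

(d) Suppose first that $|f|\le1$. The variable $Q_s(f)$ is a function of $n$ independent triples, each consisting of a record, a label and $\xi_j$.

Adding a patient to a risk set of size at least $k$ creates one window and exchanges one member in each of at most $k-1$ others. This changes $nQ_s(f)$ by $O(1)$. For smaller risk sets, $nQ_s(f)$ is the sum of squares about the mean, which also changes by $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}Q_s(f)\lesssim1/n$.

On $\Omega$, $J(h^f)=\int_0^be^{2s}Q_s(f)\,ds$. Hence $J(h^f)=\nu_n+o_P(1)$ for the bounded deterministic sequence
$$
\nu_n=\int_0^be^{2s}\,\mathbb EQ_s(f)\,ds .
$$
By Lemmas A.3 and A.4 and (B5), both $J(\Delta f)$ and $\widehat\nu(f)$ equal $\nu_n+o_P(1)$. By part (b), applied to $f$ and $f^2$, the first term of (7) is $\operatorname{Var}f+o_P(1)$. All these bounds depend on the law only through $\eta$.

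Reveal the records and labels one at a time, and then run the clock. The right side of (B6) is the terminal value of a single martingale. Its jumps are $O(n^{-1/2})$, and its predictable variation is
$$
\operatorname{Var}f+J(\Delta f)=\operatorname{Var}f+\nu_n+o_P(1).
$$
Along any subsequence on which $\operatorname{Var}f+\nu_n$ converges, the martingale central limit theorem (Jacod and Shiryaev, 2003, Chapter VIII) gives a centred normal limit with that variance. The limit variance is positive and $\widehat\sigma^2(f)$ converges to it. This proves (d) for uniformly bounded $f$.

In general, let $f'=f\,\mathbb I(|f|>\ell)$. By (B6), Lemma A.2(c) and Lemma A.4,
$$
\mathbb E\big[\{n(\widehat Pf'-Pf')^2+\widehat\sigma^2(f')\}\mathbb I_\Omega\big]\lesssim Pf'^2 .
$$
The right side tends to zero as $\ell\to\infty$, uniformly in $n$. Apply the bounded case to $f-f'$, use the triangle inequality for $\widehat\sigma$, and let $\ell\to\infty$. ∎

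### B.4 Proof of Theorem 4.3

Let $\varrho$ be the supremum. In this design, $Pf+D_f=m_0+2\delta(f-m_0)$.

Taking $f=\mathbb I(L\in H)$ for an interval $H$ gives
$$
\mathbb E\Big\{\sum_{L_j\in H}(W_j'-1)\Big\}^2\le n\varrho .
$$

Next let $X=\pm1$ according to whether the event occurs, and let $\phi_l(L)=\pm1$ according to the $l$th binary digit of $L$. For $f=X\phi_l(L)$ we have $m_0=0$, so
$$
\mathbb E\Big\{\sum_j(W_j'-2\delta_j)X_j\phi_l(L_j)\Big\}^2\le n\varrho .
$$
Average over $l\le\ell$ and let $\ell\to\infty$. The cross terms vanish almost surely by the law of large numbers. Fatou's lemma then gives
$$
\mathbb E\sum_j(W_j'-2\delta_j)^2\le n\varrho .
$$

Divide $(0,1)$ into $d=\lceil n^{1/2}\rceil$ equal intervals, and let $n_H$ be the number of patients in $H$. If $n_H\ge n/(2d)$, Cauchy–Schwarz gives
$$
\frac1{n_H}\Big\{\sum_{L_j\in H}(2\delta_j-1)\Big\}^2\le\frac{4d}n\Big\{\sum_{L_j\in H}(W_j'-1)\Big\}^2+2\sum_{L_j\in H}(W_j'-2\delta_j)^2 .
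$$
Given the covariates, the left side has mean 1. For large $n$, each interval satisfies $n_H\ge n/(2d)$ with probability at least $1/2$. Summing over these intervals and taking expectations yields $d/2\le(4d^2+2n)\varrho$. Hence $\varrho\ge\{1+o(1)\}/(12n^{1/2})$. ∎

### B.5 Proof of Corollary 4.4

(a) The indicators $\mathbb I(Y\le y)$ with rational $y$ form a countable Donsker class. The equicontinuity proved in B.2 extends to all real $y$ by right-continuity. Theorem 4.1(a) gives the finite-dimensional limits.

(b) In the first case, $F$ is continuous at $q$, and so is the limit process. The delta method for quantiles applies (van der Vaart, 1998, Lemma 21.3). In the second case, uniform consistency gives $\widehat F(q-)<p<\widehat F(q)$ with probability tending to one.

(c) Efficiency follows by subtracting the two expansions. Let $f=g(Y)$. By (2), $D_f^a$ is the sum of $m_0^a(L)-\psi^a$ and a term that vanishes unless $A=a$ and has mean zero given $L$. Therefore
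$$
\mathbb E(D_f^1D_f^0)=\mathbb E(m_0^1m_0^0)-\psi^1\psi^0 .
$$
By Cauchy–Schwarz and the law of large numbers, $\widehat\kappa$ is consistent for this covariance provided that, in each arm,
$$
\frac1{nk}\sum_B\sum_{i\in B}\big\{\overline{Wf}_B-m_0(L_i)\big\}^2\to0
$$
in probability.

For bounded $f$, Lemma A.2(b) allows us to replace $W$ by the variables $\zeta$ from the proof of Lemma A.4. Given the covariates and labels, the $\zeta_jf_j$ are independent and bounded, with means $m_0(L_j)$. Replacing them by these means costs $O(1/k)$ in mean square. What remains is $Q_0(m_0)$, which tends to zero by Lemma A.1. The weights are bounded on $\Omega$, so truncation extends the result to $f\in L_2(P)$. ∎

## References

Baer, B. R., Bui, T., Mork, D., Strawderman, R. L. and Ertefaie, A. (2023). Causal inference for the expected number of recurrent events in the presence of a terminal event. arXiv:2306.16571.

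Bang, H. and Tsiatis, A. A. (2000). Estimating medical costs with censored data. *Biometrika* 87.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability* 18.

Brewer, K. R. W. (1963). A model of systematic sampling with unequal probabilities. *Australian Journal of Statistics* 5.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *JRSS B* 78.

Cortese, G. and Scheike, T. H. (2022). Efficient estimation of the marginal mean of recurrent events. *JRSS C* 71.

Cortese, G. and Scheike, T. H. (2026). Efficient estimation of regression models for recurrent events in presence of terminal events. arXiv:2611.06431.

Durbin, J. (1967). Design of multi-stage surveys for the estimation of sampling errors. *Applied Statistics* 16.

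Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium* 4.

Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.

Hsu, C.-H., Taylor, J. M. G., Murray, S. and Commenges, D. (2006). Survival analysis using auxiliary variables via non-parametric multiple imputation. *Statistics in Medicine* 25.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* 91.

Malani, H. M. (1995). A modification of the redistribution to the right algorithm using disease markers. *Biometrika* 82.

Mao, L. (2026). Conformal prediction for censored life history data. arXiv:2611.15724.

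Mukhin, Y., Oprea, T., Anderer, A., Yu, C. L. and Bradic, J. (2026). Surrogate-powered causal inference with censored outcomes. arXiv:2610.05486.

Murray, S. and Tsiatis, A. A. (1996). Nonparametric survival estimation using prognostic longitudinal covariates. *Biometrics* 52.

Ragni, A., Martinussen, T. and Scheike, T. (2024). Nonparametric estimation of the patient weighted while-alive estimand. arXiv:2412.03246.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*. Birkhäuser.

Schmidli, H., Roger, J. H. and Akacha, M. (2023). Estimands for recurrent event endpoints in the presence of a terminal event. *Statistics in Biopharmaceutical Research* 15.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics* 5.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Mathematica* 159.

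van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics* 23.

van der Laan, M. J. (1996). Efficient estimation in the bivariate censoring model and repairing NPMLE. *Annals of Statistics* 24.

van der Laan, M. J. and Robins, J. M. (2003). *Unified Methods for Censored Longitudinal Data and Causality*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. *PNAS* 113.
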